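# On the Distribution of Specification Numbers of Linearly Separable Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *specification number* of a linearly separable Boolean function is the smallest number of labelled examples that distinguish it from every other such function. Anthony, Brightwell and Shawe-Taylor proved that its average over the functions of $n$ variables is at most $n^2$, and the average is now known to be asymptotic to $2n$. We determine the whole limiting distribution. We show that, for every $y\ge0$, the proportion of functions needing more than $(1+y)n$ examples tends to $e^{-\pi y^2/4}$. In particular, the specification number is not concentrated about its average. We also identify the source of the fluctuations: for almost every function, the specification number is $(1+\omega+o(1))n$, where $\omega$ is a normalised mean width of the set of weight vectors representing the function.

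## 1 Introduction

A teacher who wishes to identify a linearly separable Boolean function of $n$ variables may need as few as $n+1$ examples, or as many as $2^n$. Anthony, Brightwell and Shawe-Taylor [2] showed that $n^2$ examples suffice on average, and later work [1, 4, 17] has determined the average asymptotically. An average does not tell us how many examples most functions need. In this paper we answer that question.

### 1.1 Definitions

Let $H_n$ be the set of linearly separable Boolean functions of $n$ variables. A set of examples *specifies* $f\in H_n$ if no other member of $H_n$ agrees with $f$ on it. The *specification number* $\sigma_n(f)$ is the least size of such a set. An example is *essential* for $f$ if changing the value of $f$ there, and nowhere else, gives a member of $H_n$. By [2, Theorem 2.11], $\sigma_n(f)$ is the number of essential examples.

Let $\rho$ be the *Rayleigh distribution* of mean $1$, defined by $\rho(y,\infty)=e^{-\pi y^2/4}$ for $y\geq 0$. Its moments are
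$$m_k=(2/\sqrt\pi)^k\,\Gamma(1+k/2).$$
We write $\chi_j$ for the length of a standard Gaussian vector in $\mathbf R^j$. Then $y^k\rho(dy)/m_k$ is the law of $\sqrt{2/\pi}\,\chi_{k+2}$.

### 1.2 Overview

Our main result is the following.

**Theorem 1.1** *For every $y\ge0$,*
$$\lim_{n\to\infty}\frac{|\{f\in H_n:\sigma_n(f)>(1+y)n\}|}{|H_n|}=e^{-\pi y^2/4}.$$
*Moreover, for $f$ uniform in $H_n$, the variables $\sigma_n(f)/n$ are uniformly integrable.*

Thus, for every constant $c>1$, a positive proportion of the functions can be specified by $cn$ examples, and a positive proportion cannot. The average is $(2+o(1))n$, while the median is $(1+2\sqrt{(\ln2)/\pi}+o(1))n$, or about $1.939n$.

The weight vectors representing a function form a chamber of a hyperplane arrangement. Section 2 provides tools concerning polytopes and sign matrices. In Section 3 we first show that almost every chamber is *round*, meaning that its diameter is small compared with its Gaussian width. The intrinsic volumes of a round chamber are essentially powers of its width. Their totals over all chambers can be computed, and this gives the Rayleigh law for the width. We then show that almost every hyperplane of the arrangement which comes within this width of a chamber carries one of its facets. The facets so found, with about $n$ others, exhaust the classical upper bound on the total number of facets.

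### 1.3 Related Work

Cover [3] found the average number of essential points for point sets in general position, which the vertices of the cube are not. After the bound $n^2$ of [2], Doliwa, Fan, Simon and Zilles [4] proved a general result giving the bound $2(n+1)$. Anthony [1] obtained $2n$, using Zuev's description [18] of essential examples as facets and a theorem of Fukuda, Tamura and Tokuyama [5].

The closest result is due to Xie [17], who proved that the average is $2n-O(n^{-98})$ and that $|H_n|=2\binom{2^n-1}{n}(1+O(n^{-99}))$. (The asymptotic formula for $|H_n|$ had been announced by Irmatov [7]; see the discussion in [17].) These results concern only the first moment of $\sigma_n$. We do not use them. Our argument recovers their leading terms, though not Xie's error terms.

Several of our tools have precedents. Sums of intrinsic volumes over the chambers of an arrangement were evaluated by Klivans and Swartz [9]. Lemma 2.1 is a form of the familiar fact that the normal cycle of a polytope has no boundary. The first assertion of Lemma 2.3 is a consequence of Dvoretzky's phenomenon, studied quantitatively in [11]. Lemma 2.5 is an approximate version of a result of Kahn, Komlós and Szemerédi [8], proved by the net method of Rudelson and Vershynin [13, 14]. In Lemmas 2.6 and 3.7 we follow Tao and Vu [15] in projecting onto the kernel of most of the rows of a matrix to obtain Gaussian limits.

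## 2 Polytopes and Sign Matrices

### 2.1 Introduction

Throughout, the integer $k$ is fixed while $n\to\infty$, and implied constants may depend on it. A quantity is *negligible* if it is $O(e^{-cn})$ for some $c>0$. We write $\Pi_E$ for orthogonal projection onto a subspace $E$.

Let $P$ be a full-dimensional polytope in an $n$-dimensional Euclidean space, with $0\in P$, and let $\gamma$ be the standard Gaussian density on that space. Denote the diameter of $P$ by $\ell$, and define its *width* by
$$\omega=\int\max_{q\in P}\langle u,q\rangle\,\gamma(u)\,du.$$
For a face $F$, let $N(F)$ be the cone of outer normals at $F$, and let $\Pi_F$ be the projection onto the subspace parallel to $F$. We define measures on triples $(F,q,u)$, with $q\in F$ and $u\in N(F)$, by
$$\Lambda_k=k!\sum_{\dim F=k}\mathrm{Leb}_F\otimes\mathrm{Leb}_{N(F)},\qquad \mu_k=\gamma(u)\Lambda_k .$$
The total mass of $\mu_k$ is $W_k=k!(2\pi)^{-k/2}V_k(P)$, where $V_k$ is the $k$th intrinsic volume. This formula defines $W_k$ for polytopes of lower dimension too.

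We use two known facts. If $U$ is a $k\times n$ standard Gaussian matrix and $B^k$ is the unit ball, then
$$W_k=\frac{\mathbb E\,\mathrm{vol}_k(UP)}{\mathrm{vol}_k(B^k)},\qquad W_{k+1}\le\omega W_k .\tag{1}$$
The first is Tsirelson's formula [16], and the second follows from the Alexandrov–Fenchel inequality [10]. In particular, $W_1=\omega$ and $W_k\le\omega^k$.

### 2.2 Integration by parts

Derivatives in $q$ are taken along $F$, and derivatives in $u$ along $N(F)$.

**Lemma 2.1** *If $V(q,u)$ is a smooth vector field which, with its derivatives, decays rapidly in $u$, then*
$$\int\mathrm{div}_uV\,d\Lambda_k+\frac1{k+1}\int\mathrm{div}_qV\,d\Lambda_{k+1}=0 .$$

**Proof:** If $F$ is a facet of a $(k+1)$-face $F'$, let $\mathbf n(F,F')$ be its outer unit normal within $F'$. The facets of $N(F)$ are the cones $N(F')$, and $\mathbf n(F,F')$ is the inner normal of $N(F)$ along $N(F')$. Apply the divergence theorem in each $N(F)$ and in each $F'$. The two terms are then, respectively, minus and plus
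$$k!\sum_{F\subset F'}\int_F\int_{N(F')}\langle V,\mathbf n(F,F')\rangle .\qquad\square$$

Fix a vector $a$ and a real number $t_0$. For $\tau\ge0$, define the *tilted* measure $\mu_k^\tau=\gamma(u-\tau a)\Lambda_k$, and put
$$t=t_0+\langle a,q\rangle,\qquad D=\langle q,u-\tau a\rangle,\qquad s=|\Pi_Fa|^2 .$$
In the next lemma, subscripts on $G$ denote partial derivatives. All functions are smooth, with derivatives of at most polynomial growth.

**Lemma 2.2** *For $\Phi=\Phi(u)$ and $G=G(t,D,\Phi)$,*
$$\begin{aligned}\int G\,d\mu_{k+1}^\tau-\int DG\,d\mu_k^\tau={}&\int\big[\tau G\langle\Pi_Fa,q\rangle-G_D|q-\Pi_Fq|^2-G_\Phi\langle q,\nabla\Phi\rangle\big]d\mu_k^\tau\\&-\frac1{k+1}\int(G_t-\tau G_D)\langle\Pi_Fa,q\rangle\,d\mu_{k+1}^\tau .\end{aligned}\tag{2}$$
*For $G=G(\tau,t,D)$,*
$$\frac d{d\tau}\int G\,d\mu_k^\tau=\int\big[G_\tau-\tau sG-G_D\langle\Pi_Fa,q\rangle\big]d\mu_k^\tau+\frac1{k+1}\int s\,(G_t-\tau G_D)\,d\mu_{k+1}^\tau .\tag{3}$$

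**Proof:** On $F\times N(F)$ we have $\Pi_F(u-\tau a)=-\tau\Pi_Fa$. Also $\nabla_uD=q-\Pi_Fq$, $\nabla_qD=-\tau\Pi_Fa$ and $\nabla_qt=\Pi_Fa$. Equation (2) is Lemma 2.1 for $V=qG\gamma(u-\tau a)$.

For (3), take $V=aG\gamma(u-\tau a)$. Then $\partial_\tau(G\gamma(u-\tau a))+\mathrm{div}_uV$ is $\gamma(u-\tau a)$ times the square bracket in (3), and $\mathrm{div}_qV=s(G_t-\tau G_D)\gamma(u-\tau a)$. $\square$

Take $\tau=0$ in (2), first with $G=1$ and then with $G=D$. This gives
$$\int D\,d\mu_k=W_{k+1},\qquad\int D^2d\mu_k\le W_{k+2}+\ell^2W_k .\tag{4}$$

### 2.3 Round and elongated polytopes

**Lemma 2.3** *Along any sequence of polytopes with $\ell/\omega\to0$, we have $W_k/\omega^k\to1$ and, for $\tau=0$, $\int(D-\omega)^2d\mu_k=o(\omega^{k+2})$.*

**Proof:** In each unit direction, the support function of $UP$ has mean $\omega$. By the Gaussian Poincaré inequality its variance is at most $\ell^2$. Hence $UP/\omega$ converges in probability to $B^k$. By (1) and Fatou's lemma, $\liminf W_k/\omega^k\ge1$, while $W_k\le\omega^k$ always. The second assertion follows from (4). $\square$

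If the diameter is not small, it can be detected from a positive proportion of the faces.

**Lemma 2.4** *Given $k\geq 2$ and $\epsilon>0$, there is $c>0$, independent of $n$, with the following property. Suppose $\ell\ge\epsilon\omega$, and let $q_1,q_2\in P$ be at distance $\ell$. Then, on a set of $\mu_k$-measure at least $cW_k$,*
$$|\Pi_F(q_1-q_2)|\ge c\ell\qquad\text{and}\qquad\langle u,q-q_i\rangle\le\omega/c\quad(i=1,2).$$

**Proof:** Let $e=(q_1-q_2)/\ell$, let $T_y$ stretch the direction $e$ by the factor $y$, and put $h(y)=W_k(T_yP)$. The faces of $T_yP$ are the $T_yF$, with normal cones $T_y^{-1}N(F)$. Differentiating the Jacobians and the density gives
$$h'(1)=\int\big(|\Pi_Fe|^2-|e-\Pi_Fe|^2+\langle e,u\rangle^2\big)d\mu_k=\int|\Pi_Fe|^2d\mu_k ,$$
where the second equality is Lemma 2.1 for $V=e\langle e,u\rangle\gamma(u)$.

By (1) and rotation invariance, $h(y)=\mathbb EJ(y\chi_k)$, where
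$$J(b)=\mathbb E\,\mathrm{vol}_k\big((U\Pi_{e^\perp}+b\,e_1e^T)P\big)/\mathrm{vol}_k(B^k).$$
When points move at constant speeds in a common direction, the volume of their convex hull is a convex function of time [12]. So $J$ is convex, and it is even.

Let $P'=\Pi_{e^\perp}P$. By (1), $J(0)=W_k(P')\le\omega W_{k-1}(P')$. For $b>0$, the body defining $J(b)$ has a chord of length $b\ell$ parallel to $e_1$. Its volume is therefore at least $b\ell/k$ times that of its projection along $e_1$. Hence $J(b)\ge c_kb\ell W_{k-1}(P')$ for some $c_k>0$, and $J(b)\ge2J(0)$ for $b\ge b_0=2/(c_k\epsilon)$. Since $h$ is convex and $J$ is non-decreasing on $[0,\infty)$,
$$h'(1)\ge h(1)-h(0)\ge\tfrac12\mathbb E[J(\chi_k);\chi_k\ge b_0]\ge\tfrac12\mathbb P(\chi_k\ge b_0)W_k .$$
Thus $|\Pi_Fe|$ is bounded below on a fixed proportion of $\mu_k$.

Finally, $\langle u,q-q_i\rangle$ is non-negative. By (4), with the origin moved to $q_i$, its integral is $W_{k+1}\le\omega W_k$. Markov's inequality completes the proof. $\square$

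### 2.4 Sign matrices

Put $d=n+1$. Let $A$ be an $r\times d$ matrix of independent uniform signs, with rows $a_i$ and columns $Y_j$. Write $s_{\min}(A)=\min_{|\zeta|=1}|A^T\zeta|$.

**Lemma 2.5** *For every $c>0$ there is $k_1$ such that the following holds for large $d$ and $r\le d-k_1$. The probability that $s_{\min}(A)\le e^{-cd}$, while no two rows are equal up to sign, is at most $0.45^d$.*

**Proof:** Put $\epsilon=e^{-cd}$. It suffices to prove the statement for all small $c$, with $\epsilon/(3d)$ as the threshold. Choose $K\geq 1$ with $\mathbb P(\|A\|>K\sqrt d)\le4^{-d}$. Choose $\beta>0$ so that at most $1.1^d$ vectors in $\{0,\pm2\}^d$ have support of size at most $\beta d$. Call two rows *close* if, up to sign, they differ in at most $\beta d$ places. We first prove two claims.

(a) For fixed $b\in\mathbf R^d$, the probability that $|A^T\zeta-b|\le\epsilon$ for some unit $\zeta$ is at most $0.6^d$.

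(b) The probability that $s_{\min}(A)\le\epsilon$ and no two rows are close is at most $0.44^d$.

We work on the event $\|A\|\le K\sqrt d$. Call $\zeta$ *compressible* if it lies within $\eta$ of a vector with at most $\eta d$ non-zero entries.

*Compressible vectors.* Here $o(1)$ refers to $\eta\to0$. The compressible vectors have a $4\eta$-net consisting of $e^{o(1)d}$ unit vectors. If one of them satisfies the inequality in (a), then some net point $\zeta'$ has $|A^T\zeta'-b|\le5K\eta\sqrt d$. Thus $|\langle\zeta',Y_j\rangle-b_j|\le\theta^2$ for all but $\eta d$ indices $j$, where $\theta^2=5K\sqrt\eta$.

Consider this inequality for a single $j$. If three entries of $\zeta'$ exceed $\theta$ in modulus, its probability is at most $3/8$, by the Erdős–Littlewood–Offord inequality. Otherwise, let $\zeta''$ be $\zeta'$ with its two largest entries removed. If $|\zeta''|\ge\theta^{1/2}$, the probability is $o(1)$, by the Berry–Esseen theorem. If $|\zeta''|<\theta^{1/2}$, then $|\langle\zeta'',Y_j\rangle|\le\theta^{1/4}$ with probability $1-o(1)$. In this last case the probability is at most $1/2+o(1)$. When $b=0$ it is $o(1)$, unless $\zeta'$ is within $o(1)$ of some $(\pm e_i\pm e_{i'})/\sqrt2$; and for such $\zeta'$ the bound on $|A^T\zeta'|$ makes rows $i,i'$ close.

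Take a union bound over the net and the omitted indices, and fix $\eta$ small. The compressible vectors contribute at most $0.55^d$ to (a) and $0.4^d$ to (b).

*Other vectors.* The entries of modulus at most $(\eta d)^{-1/2}$ now form a vector of length at least $\eta$. Hence $\mathrm{dist}(\theta\zeta,\mathbf Z^r)\ge\eta\theta$ for $0\leq\theta\le\theta_0=\sqrt{\eta d}/2$. Put $\alpha=\eta'\sqrt d$, with $\eta'<\sqrt\eta/4$ to be chosen, and let
$$\Theta(\zeta)=\min\big\{1/\epsilon,\ \inf\{\theta\ge\theta_0:\mathrm{dist}(\theta\zeta,\mathbf Z^r)\le\alpha\}\big\}.$$
Suppose $c\le2\eta'^2$ and $h\ge1/\Theta(\zeta)$. Esseen's inequality gives
$$\mathbb P(|\langle\zeta,Y_j\rangle-b_j|\le h)=O(h)\int_0^{1/h}e^{-2\,\mathrm{dist}(\theta\zeta,\mathbf Z^r)^2}d\theta=O(h/\eta+e^{-2\alpha^2})=O(h/\eta).$$
The columns are independent, so tensorisation [13, Lemma 2.2] gives $\mathbb P(|A^T\zeta-b|\le h\sqrt d)\le(K_1h)^d$, with $K_1$ depending only on $\eta$.

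The vectors with $\Theta=1/\epsilon$ contain an $\epsilon$-net of size at most $(3/\epsilon)^r$. They contribute at most $(6KK_1)^d\epsilon^{d-r}$, which is at most $4^{-d}$ if $k_1$ is large.

Next consider those with $\Theta<1/\epsilon$ and $\Theta\in[\Theta_1,2\Theta_1)$, where $\Theta_1\ge\theta_0$. Each lies within $2\alpha/\Theta_1$ of the normalisation of an integer vector of length at most $3\Theta_1$. So they contain a $(4\alpha/\Theta_1)$-net of size at most $(K_2\Theta_1/\sqrt d)^d$, with $K_2$ depending only on $\eta$. Taking $h=5K\alpha/\Theta_1$, they contribute at most $(5KK_1K_2\eta')^d$, which is at most $5^{-d}$ for small $\eta'$. There are $O(d)$ dyadic values of $\Theta_1$, and (a) and (b) follow.

*Close rows.* Suppose $a_j=\pm a_i+z$, where $z\ne0$ is one of the sparse vectors counted above. Let $A'$ be $A$ without row $j$. Given $A'$, this equation has probability at most $2^{-d}$. If also $s_{\min}(A)\le\epsilon/(3d)$, then $|A'^T\zeta'+yz|\le\epsilon/(3d)$ for some $(\zeta',y)$ of length at least $1/2$ with $|y|\le1$. Since $|z|\ge2$ and $\|A'\|\le d$, we have $|\zeta'|\ge1/(2d)$.

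Normalising and rounding, we obtain a unit $\zeta$ with $|A'^T\zeta-y'z|\le\epsilon$, where $y'$ is a multiple of $\epsilon/d$ in $[-2d,2d]$. For small $c$ there are at most $1.1^d$ such $y'$. By (a), the total probability is at most $2d^2\,2^{-d}\,1.1^{2d}\,0.6^d=O(0.37^d)$. With (b), this proves the lemma. $\square$

We also need the distance theorem of Rudelson and Vershynin [14, Theorem 4.1], in the following form. There are absolute constants $K$ and $c_0\in(0,1/10)$ such that, for fixed $j\geq 1$ and large $d$, the distance $\Delta$ from a random sign vector to the span of $d-j$ independent ones satisfies
$$\mathbb P(\Delta\le y)\le(Ky)^j+e^{-c_0d}\qquad(y>0).\tag{5}$$
Put $\epsilon_0=e^{-c_0d/10}$. For $j>4$ it follows that
$$\mathbb E[\Delta^{-4};\Delta>\epsilon_0]=O(1).\tag{6}$$

Take $k_1$ from Lemma 2.5 with $c=c_0/10$, and put $k_0=\max(k_1+2,500)$. From now on,
$$k\ge k_0,\qquad r=n-k,\qquad E=\ker A .$$
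A sign vector $x$ is *exceptional* if it is not one of the $\pm a_i$ and $|\Pi_Ex|\le\epsilon_0$. We call $A$ *regular* if $s_{\min}(A)>\epsilon_0$ and there are no exceptional vectors. In that case $\dim E=k+1$. Applying Lemma 2.5 to $A$, and to $A$ with the row $x$ adjoined, gives
$$\mathbb E[\#\text{exceptional vectors};\ \mathrm{rank}\,A=r]\le0.9^d,\qquad\mathbb P(A\text{ is not regular})\le2\cdot0.9^d.\tag{7}$$

**Lemma 2.6** *With probability $1-o(1)$, every unit vector in $E$ has all entries at most $n^{-1/3}$ in modulus. Consequently, in an orthonormal basis of $E$, the projections of any fixed number of further random sign vectors converge in law to independent standard Gaussian vectors.*

**Proof:** Divide the columns into blocks of size about $n^{1/10}$. Given a column $j$ and a block $I$ not containing it, let $V\subseteq\mathbf R^r$ be the orthogonal complement of the columns outside $I\cup\{j\}$. Then $\dim V\ge|I|-k$. By the Hanson–Wright inequality, with probability $1-o(1)$, we have $\frac12\dim V\le|\Pi_VY_i|^2\le2\dim V$ for all $j$, $I$ and $i\in I\cup\{j\}$.

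For $v\in E$, projecting $\sum v_iY_i=0$ onto $V$ gives $|v_j|\le2\sum_{i\in I}|v_i|$. Averaging over $I$ gives $|v_j|=O(n^{-2/5})|v|$. The last assertion is Lindeberg's theorem. $\square$

## 3 Specifying a Random Linearly Separable Function

### 3.1 Introduction

We take the examples to be the points of $X=\{1\}\times\{-1,1\}^n\subset\mathbf R^d$. The members of $H_n$ correspond to the closed chambers of the arrangement of hyperplanes $x^\perp$, $x\in X$. An example $x$ is essential precisely when $x^\perp$ carries a facet of the chamber [1, Theorem 3.3]. Put
$$T=2\cdot2^{n^2}/n!,\qquad\delta=\sqrt{\pi/2}\;n\,2^{-n}.$$
Schläfli's bound says that $m$ hyperplanes through the origin of $\mathbf R^j$ create at most $2\sum_{i<j}\binom{m-1}i$ chambers (see [3]). Applying it in $\mathbf R^d$, and in each $x^\perp$, gives
$$|H_n|\le(1+o(1))T,\qquad\sum_{f\in H_n}\sigma_n(f)\le(2+o(1))nT.\tag{8}$$

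We study chambers through the following experiment, called the *$k$-sample*. Choose $A$ at random, conditioned to be regular. Given $A$, choose independent standard Gaussian vectors $g\in E$ and $z=\sum\lambda_ia_i\in E^\perp$, and put $p=g/|g|$. Almost surely, the only hyperplanes of the arrangement through $p$ are the $a_i^\perp$. Let $C$ be the chamber containing $p$ on which $\lambda_i\langle a_i,\cdot\rangle\le0$ for all $i$. It is the only chamber having $z$ as an outer normal at $p$. The $r$ rows of $A$ give essential examples for it.

### 3.2 Examples near a random hyperplane

Let $\kappa$ be a kernel whose Fourier transform is smooth and even, takes values in $[0,1]$, equals $1$ for $|\xi|\le n^{1/10}$, and vanishes for $|\xi|\ge2n^{1/10}$. With $x$ uniform on $\{-1,1\}^d$, define
$$S_L(\phi)=\frac1{L\delta}\mathbb E_x[\phi(x);\,0<\langle g,x\rangle\le L\delta],\qquad S_*(\phi)=\mathbb E_x[\phi(x)\kappa(\langle g,x\rangle)].$$
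We compare the first average, which is over a very thin slab, with the second.

**Lemma 3.1** *There is $Z=Z(A)$ with $\mathbb EZ=O(1)$ such that*
$$\mathbb E_g(S_L(\phi)-S_*(\phi))^2\le Z/(Ln)$$
*whenever $1/n\le L\le n^3$ and $\phi$ is a product of at most three linear forms of norm $1$.*

**Proof:** Put $J=(L\delta)^{-1}1_{(0,L\delta]}-\kappa$. The vectors $\pm a_i$ contribute negligibly, and we omit them. On expanding the square, we must bound $I(x,y)=|\mathbb E_gJ(\langle g,x\rangle)J(\langle g,y\rangle)|$. Since $\|J\|_2^2=O(1/(L\delta))$,
$$I(x,x)=O\big(1/(L\delta|\Pi_Ex|)\big).\tag{9}$$
By the Cauchy–Schwarz and Khintchine inequalities, the terms $y=\pm x$ contribute $O(1/(Ln))(\mathbb E_x|\Pi_Ex|^{-2})^{1/2}$. The last factor has bounded mean, by (6).

For $y\ne\pm x$, let $b$ be the least singular value of the pair $\Pi_Ex,\Pi_Ey$. We have $|\hat J|\le2$ everywhere, and $|\hat J(\xi)|\le n^4\delta$ for $|\xi|\le n^{1/10}$. For $b>0$, Fourier inversion gives
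$$I(x,y)\le\Big(\int|\hat J(\xi)|e^{-b^2\xi^2/2}d\xi\Big)^2=O(b^{-2})\big(n^4\delta+e^{-b^2n^{1/5}/4}\big)^2 .$$
If $b>n^{-1/20}$, this is $O(n^{-20})$. One of $x,y$ lies within $\sqrt2\,b$ of the span of the other and the rows of $A$. So (5) gives $\mathbb E[b^{-2};\epsilon_0<b\le n^{-1/20}]=O(n^{-20})$. Finally, by Lemma 2.5, the case $b\le\epsilon_0$ has probability $O(0.45^d)$. There $I(x,y)=O(2^d/\epsilon_0)$ by (9), so its contribution is negligible.

These last bounds do not depend on $L$. Since $|\phi|^2\le d^3$ and $Ln\le n^4$, the lemma follows. $\square$

**Lemma 3.2** *Put $\kappa_0=1/(\sqrt{2\pi}|g|)$. The functional $S_*$ vanishes on odd functions and, in probability,*
$$S_*(1)-\kappa_0\to0,\qquad\|S_*(xx^T)-\kappa_0(I-pp^T)\|\to0.$$
*Also, in probability and uniformly for bounded $L\geq 0$,*
$$n^{-1}|\{x\in X:0<|\langle p,x\rangle|\le L\delta\}|-L\to0.\tag{10}$$

**Proof:** The first assertion holds because $\kappa$ is even. With $v_j=\tan(\xi g_j)$,
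$$\mathbb E_x\,xx^Te^{i\xi\langle g,x\rangle}=\Big(\prod_j\cos\xi g_j\Big)\big(I-vv^T+\mathrm{diag}(v_j^2)\big).$$
We may confine $|g|$ to a compact subset of $(0,\infty)$. By Lemma 2.6, $\max_j|\xi g_j|=o(1)$ on the support of $\hat\kappa$. There the product is at most $e^{-\xi^2|g|^2/2}$, and for fixed $\xi$ it is asymptotic to this. Also $|v-\xi g|=o(|\xi|)$. Integrating against $\hat\kappa/(2\pi)$, dominated convergence gives both limits.

By Lemma 3.1, the number of $x\in X$ with $0<|\langle g,x\rangle|\le L\delta$ is $2^dL\delta S_L(1)=(L/|g|+o(1))n$ for each fixed $L>0$. Monotonicity in $L$ gives (10). $\square$

The examples in the slab restrict the extent of the chamber.

**Proposition 3.3** *There is a sequence $\eta_n\to0$ such that, with probability $1-o(1)$, the following hold for all $v\perp p$.*

*(i) If $p+\delta v$ lies in a chamber containing $p$, then $|v|\le n^4$.*

*(ii) If $p+\delta v\in C$, then $|\Pi_Ev|\le\eta_n(1+|v|-\langle z,v\rangle)$.*

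**Proof:** In either case, $0<\langle g,x\rangle\le L\delta$ implies $\langle v,x\rangle\ge-L/|g|$. So, for every $\phi\ge0$,
$$-\langle S_L(\phi x),v\rangle\le(L/|g|)S_L(\phi).\tag{11}$$

For (i), take $L=n^3$ and $\phi(x)=\sqrt d-\langle v,x\rangle/|v|$. Summing Lemma 3.1 over coordinates shows that $\sqrt d\,|S_L(x)|$ and the Hilbert–Schmidt norm of $(S_L-S_*)(xx^T)$ tend to $0$ in probability. By Lemma 3.2, (11) now gives $(1-o(1))|v|\le3\sqrt d\,n^3/|g|$, uniformly in $v$.

For (ii), fix $L>0$. Take $\phi(x)=(1-\langle b,x\rangle)^2$, where $b$ is any unit vector in $E\cap p^\perp$. Such a $\phi$ is a combination, with bounded coefficients, of the finitely many monomials $\phi_j$ of degree at most two in an orthonormal basis of $E$. Hence $S_L(\phi)=2\kappa_0+o(1)$ and $|S_*(\phi x)+2\kappa_0b|=o(1)$, uniformly in $b$. Writing $R_j=(S_L-S_*)(\phi_jx)$, (11) gives
$$2\kappa_0|\Pi_Ev|\le3\kappa_0L/|g|+o(|v|)+O(1)\sum_j|\langle R_j,v\rangle|.\tag{12}$$

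Let $B=\mathrm{diag}(\lambda_i)A$. Every entry of $Bv$ is non-positive, so $|Bv|\le-\langle z,v\rangle$. Therefore
$$|\langle R_j,v\rangle|\le|(I+B^TB)^{-1/2}R_j|\,(|v|-\langle z,v\rangle).$$
Given $A$, the matrix $B$ is independent of $g$. Applying Lemma 3.1 in an eigenbasis of $B^TB$,
$$\mathbb E_g|(I+B^TB)^{-1/2}R_j|^2\le\frac Z{Ln}\,\mathrm{tr}\big[(I+B^TB)^{-1}\big].$$

We claim that this trace is $o(n)$ in probability. Let $\Delta_i$ be the distance from $a_i$ to the span of the other rows. Then $\mathbb E\Delta_i^2=O(1)$, and given $A$ the variable $\lambda_i$ is Gaussian with variance $\Delta_i^{-2}$. So all but $o(n)$ of the $|\lambda_i|$ exceed $n^{-1/8}$. By the Marchenko–Pastur law, all but $o(n)$ singular values of $A$ exceed $n^{1/4}$. Hence all but $o(n)$ singular values of $B$ exceed $n^{1/8}$, which proves the claim.

As $L$ was arbitrary, (ii) follows from (12). $\square$

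### 3.3 The width of a chamber

In the interior of each chamber $C$ fix a unit vector $w$, and put
$$P_C=\{q\in w^\perp:w+\delta q\in C\}.$$
Call $C$ *small* if $P_C$ has diameter at most $n^5$. For small $C$, we write $\omega(C)$, $\ell(C)$ and $W_k(C)$ for the quantities attached to $P_C$.

A $k$-face $F$ of $P_C$ corresponds to a $(k+1)$-dimensional face of $C$. The span $E$ of that face is a *flat*, that is, an intersection of hyperplanes of the arrangement. The substitution
$$p=\frac{w+\delta q}{|w+\delta q|},\qquad z=u-\delta\langle u,q\rangle w\tag{13}$$
takes $F$ onto the unit vectors of that face, and $N(F)$ onto its normal cone in $E^\perp$. Its Jacobian is $\delta^k$, up to a negligible relative error. Also $|z|^2-|u|^2$ is a negligible multiple of $|u|^2$.

A *basis* of $E$ is a set of $r$ examples spanning $E^\perp$. We call $E$, and the faces spanning it, *regular* if some basis forms a regular matrix. That basis is then the only one.

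**Lemma 3.4** *Under (13), the measure $T^{-1}\sum_{C\text{ small}}\mu_k$ is within $o(1)$, in total variation, of $m_k$ times the law of the $k$-sample. In particular, $\sum_{C\text{ small}}W_k(C)=(m_k+o(1))T$.*

**Proof:** Take any flat $E$, and generic $p\in E$ and $z\in E^\perp$. The number of chambers having outer normal $z$ at $p$ is at most the number of bases of $E$ (compare [6]). To see this, work in $E^\perp$ and translate the hyperplanes containing $E$ generically. Each such chamber is the recession cone of a cell on which $z$ attains its maximum at a vertex. Each vertex corresponds to a basis, and is the maximiser for only one cell.

There are $(1+o(1))2^{nr}/r!$ sets of $r$ examples. By (7), irregular flats therefore contribute negligibly. By Proposition 3.3(i), the sampled chamber is small with probability $1-o(1)$. On each regular flat, (13) gives a uniform $p$ and a Gaussian $z$, up to a negligible error. The normalising constant is
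$$(1+o(1))\frac1T\,\frac{2^{nr}}{r!}\,k!\,(2\pi)^{-k/2}\delta^{-k}\,\frac{2\pi^{(k+1)/2}}{\Gamma((k+1)/2)}\longrightarrow\frac{k!\sqrt\pi}{\pi^{k/2}\,\Gamma((k+1)/2)}=m_k,$$
by the duplication formula. $\square$

**Proposition 3.5** *For every $\eta>0$, the sum of $W_k(C)$ over the small chambers with $\ell(C)>\eta$ is $o(T)$.*

**Proof:** Given $q'\in P_C$, choose $v\perp p$ so that $p+\delta v$ is a multiple of $w+\delta q'$. Then $v$ differs negligibly from $q'-q$, and $-\langle z,v\rangle=(1+o(1))\langle u,q-q'\rangle$. The subspace parallel to $F$ lies in $E$. So Proposition 3.3 and Lemma 3.4 show that, outside a set of total $\mu_k$-measure $o(T)$,
$$|\Pi_F(q'-q)|\le o(1)\big(1+\ell+\langle u,q-q'\rangle\big)\qquad\text{for all }q'\in P_C.$$
Fix $\epsilon>0$. If $\ell\ge\epsilon(1+\omega)$, Lemma 2.4 shows that this inequality fails, for $q_1$ or for $q_2$, on a fixed proportion of $\mu_k$. Such chambers therefore have total $W_k$ equal to $o(T)$.

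Next consider chambers with $\ell<\epsilon(1+\omega)$ and $\omega>L\ge1$. If $\epsilon$ is small in terms of $k$, Lemma 2.3 gives $W_{k+1}\ge\omega^{k+1}/2\ge LW_k/2$. By Lemma 3.4, their total $W_k$ is $O(T/L)$. All remaining small chambers have $\ell<\epsilon(1+L)$. Take $L$ large and then $\epsilon$ small. $\square$

By a diagonal argument, there is a sequence $\ell_n\to0$ such that the proposition holds with $\eta=\ell_n$ for every fixed $k\ge k_0$. We call $C$ *round* if $\ell(C)\le\ell_n$.

**Theorem 3.6** *We have $|H_n|\sim T$, and all but $o(T)$ chambers are round. The width of a uniformly chosen round chamber converges in law to $\rho$.*

**Proof:** Let $\rho^{(n)}$ place mass $1/T$ at $\omega(C)$ for each round $C$. By Lemma 2.3, $W_k\sim\omega^k$ uniformly for round chambers with $\omega\ge\sqrt{\ell_n}$. For the other round chambers, $W_k\le\omega^k=o(1)$. Thus $\int y^kd\rho^{(n)}\to m_k$ for all $k\ge k_0$.

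The measure $y^{k_0}\rho$ is determined by its moments, so $y^{k_0}\rho^{(n)}\to y^{k_0}\rho$ weakly. Hence $\rho^{(n)}\to\rho$ vaguely on $(0,\infty)$. Since $\rho$ has mass $1$ there, the number of round chambers is at least $(1-o(1))T$. All the assertions now follow from (8). $\square$

### 3.4 Tilting towards an example

It remains to relate the width to the number of facets. We tilt the normal $u$ towards an example, and follow the point $q$ as it approaches the corresponding hyperplane.

For a small chamber $C$ and $x\in X$, choose $a=\pm x$ so that $\langle a,\cdot\rangle\le0$ on $C$, and put $t_0=\langle a,w\rangle/\delta$. Call $(C,x)$ a *pair* if $|t_0|\le n^6$. We use the notation of Section 2.2 for $P_C$, with this $t_0$ and the vector $\Pi_{w^\perp}a$. Then
$$t=\langle a,w+\delta q\rangle/\delta\le0 .$$
Define
$$M_k^\tau=\frac1{nT}\sum_{\text{pairs }(C,x)}\mu_k^\tau,$$
where, if $x$ is essential, we delete the faces lying in $x^\perp$. On deleted faces $t=s=0$.

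On a regular face, write $z=\sum\lambda_ia_i$ and put
$$\Phi=\frac1n\sum_i(1-\cos\lambda_i).$$
On irregular faces put $\Phi=0$. We can compute the joint law of $\Phi$ and $s$, and we shall see that $\Phi$ asymptotically determines $D$. Let $\rho_\tau$ be the image of $\rho$ under $y\mapsto y/\sqrt{1+\tau^2}$.

**Lemma 3.7** *For fixed $\tau\ge0$, the image of $M_k^\tau$ under $(t,\Phi,s)$ converges to a product measure. In it, $t$ has Lebesgue measure on $(-\infty,0]$, the variable $s$ has the law of $\chi_k^2/(1+\tau^2)$, and*
$$\Phi=1-e^{-1/(\pi R^2)},\qquad\text{where $R$ has the measure }R^k\rho_\tau(dR).$$
*The convergence holds for continuous test functions which are $O(e^{t/2}(1+s))$. Moreover, uniformly for bounded $\tau$,*
$$\int e^{t/2}(1+s^2+|\nabla\Phi|)\,dM_k^\tau=O(1).\tag{14}$$

**Proof:** Under (13), $t$ and $s$ differ negligibly from $\langle a,p\rangle/\delta$ and $|\Pi_Ea|^2$. Also $|u-\tau\Pi_{w^\perp}a|^2$ differs by a negligible multiple of $1+|u|^2$ from
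$$|z-\tau a|^2=|z-\tau\Pi_{E^\perp}a|^2+\tau^2|\Pi_Ea|^2.$$
Let $c_k$ be the density at $0$ of a coordinate of a uniform point of the sphere $S^k$. If $p$ is uniform on the unit sphere of $E$ and $|\Pi_Ea|>\epsilon_0$, then $\langle a,p\rangle/\delta$ has density at most $\delta c_k/|\Pi_Ea|$. On bounded sets this bound is asymptotically exact.

*Irregular flats.* As in Lemma 3.4, we count each once for every basis $A$, and we allow both signs of $a$. Given $A$, the mean of $\sum_xe^{t/2}$ is at most $O(n/\epsilon_0)$ plus the number of exceptional vectors. Since $s\le d$, (7) shows that these flats contribute negligibly.

*Regular flats.* Here the deleted terms are exactly those in which $x$ is a row, up to sign. For the moment, ignore the restriction to small chambers and to $|t_0|\le n^6$. Since $2^d\delta/n=\sqrt{2\pi}$, the measure then has the following asymptotic description. Choose $A$ and an independent sign vector $a$, discarding the cases where $A$ is irregular or $\pm a$ is a row. Put $z=\Pi_{E^\perp}(g'+\tau a)$, with $g'$ standard Gaussian in $\mathbf R^d$. Give $t\le0$ Lebesgue measure, and attach the weight
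$$m_k\sqrt{2\pi}\,c_k\,|\Pi_Ea|^{-1}e^{-\tau^2|\Pi_Ea|^2/2}.\tag{15}$$
Up to a constant, the same description gives an upper bound for all $t$. We have $|\nabla\Phi|=O(n^{-1}\sum_i\Delta_i^{-1})$, with $\Delta_i>\epsilon_0$ as in Proposition 3.3. So (6) and Khintchine's inequality give (14), and also the uniform integrability needed below.

Fix $j$, and let $E'$ be the kernel of the rows $a_{j+1},\dots,a_r$. Then $\lambda_1,\dots,\lambda_j$ and $|\Pi_Ea|$ are almost everywhere continuous functions of the projections of $a_1,\dots,a_j,a,g'$ onto $E'$. By Lemma 2.6 we may, in the limit, replace these projections by independent Gaussian vectors in $\mathbf R^{k+1+j}$.

Let $U$ have the first $j$ of these vectors as its rows. Then $|\Pi_Ea|$ becomes $\chi_{k+1}$, independently of $\lambda=(\lambda_1,\dots,\lambda_j)$. Given $U$, the vector $\lambda$ is centred Gaussian with covariance $(1+\tau^2)(UU^T)^{-1}$. Its law is rotation invariant, and $1/(UU^T)^{-1}_{11}$ has the law of $\chi_{k+2}^2$. Hence $\lambda$ is distributed as a standard Gaussian vector multiplied by an independent factor $\sqrt{1+\tau^2}/\chi_{k+2}$.

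By exchangeability of the rows, the weighted $j$th moment of $\Phi$ has the same limit as the weighted mean of $\prod_{i\le j}(1-\cos\lambda_i)$. So $\Phi$ has the limit $1-\exp(-(1+\tau^2)/(2\chi_{k+2}^2))$, independently of $s$.

Since $\sqrt{2\pi}\,c_k\,\mathbb E\chi_{k+1}^{-1}=1$, the weight (15) changes the law of $s$ from that of $\chi_{k+1}^2$ to that of $\chi_k^2/(1+\tau^2)$. It gives total mass $m_k(1+\tau^2)^{-k/2}$ per unit of $t$. This is the stated limit.

*The ignored restrictions.* The case $\tau=0$ shows that, in the $k$-sample, the variable
$$n^{-1}\sum_{x\in X,\ \langle p,x\rangle\ne0}e^{-|\langle p,x\rangle|/(2\delta)}\tag{16}$$
has mean tending to $2$. By (10), it is at least $2-o(1)$ in probability. It is therefore uniformly integrable. Proposition 3.3(i) concerns only $(A,p)$, so the samples for which it fails contribute $o(1)$ for every $\tau$. For the other samples all chambers containing $p$ are small, and $|t_0|>n^6$ forces $t<-n^6/2$. $\square$

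We next check that tilting does not move mass onto chambers which are not round.

**Lemma 3.8** *Lemma 3.7 remains true if $M_k^\tau$ is restricted to round chambers.*

**Proof:** Let $\psi(t)=-te^t$. Let $\beta_k(\tau)$ be the upper limit, as $n\to\infty$, of $\int\psi\,dM_k^\tau$ over the chambers which are not round. The limit in Lemma 3.7 gives no mass to $t=0$, so it suffices to prove that $\beta_k(\tau)=0$.

We have $\beta_k\le m_k$. By Proposition 3.5 and the uniform integrability of (16), $\beta_k(0)=0$. Apply (3) with $G=\psi(t)$, to which deleted faces contribute nothing. Use $\psi'\le\psi$, and split the last integral at $s=j$, where $j$ is a positive integer. Since $\mathbb E[\chi_i^2;\chi_i^2\ge j]\le8\cdot2^{i/2}e^{-j/8}$, Lemma 3.7 and Fatou's lemma give
$$\beta_k(\tau)\le\frac1{k+1}\int_0^\tau\Big(j\beta_{k+1}(\tau')+8\cdot2^{(k+1)/2}e^{-j/8}m_{k+1}\Big)d\tau'.$$
Iterating $j$ times,
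$$\beta_k(\tau)\le\frac{(j\tau)^jm_{k+j}}{(j!)^2}+8e^{-j/8}\sum_{i=1}^j\frac{(j\tau)^i\,2^{(k+i)/2}m_{k+i}}{(i!)^2}.$$
Now $m_{k+i}\le K^i\sqrt{i!}$ for $i\ge1$, with $K$ depending only on $k$. As $j\to\infty$, the first term tends to $0$ and the second is at most $\exp(-j/8+O(j^{2/3}))$. $\square$

Henceforth $M_k^\tau$ is restricted to round chambers. Then $|q|\le\ell_n\to0$, so by (14) the right-hand side of (2) sums to $o(1)$. More precisely, suppose that $G(t,D,\Phi)$ and its derivatives are bounded, and that $G$ vanishes for $t$ outside a compact subset of $(-\infty,0)$. Then
$$\int G\,dM_{k+1}^\tau=\int DG\,dM_k^\tau+o(1).\tag{17}$$

One point needs care, since $\Phi$ was defined face by face. If $F$ is regular, so is every $(k+1)$-face $F'\supset F$. The two definitions of $\Phi$ agree on $N(F')$, where one $\lambda_i$ vanishes, so the boundary terms in Lemma 2.1 still cancel.

If $F$ is irregular, the discrepancy is $O(1)\int_F\int_{N(F')}e^{t/2}\gamma(u-\tau\Pi_{w^\perp}a)$. For given flats $E\subset E'$, the number of chambers contributing at generic $(p,z)$ is at most twice the number of bases of $E'$. Each such basis arises by deleting one example from a basis of $E$. The total discrepancy is thus at most $O(n)$ times the bound for irregular flats in Lemma 3.7, and is negligible.

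**Proposition 3.9** *The image of $M_k^\tau$ under $(t,D,s)$ converges vaguely to the product of Lebesgue measure on $(-\infty,0]$, the measure $D^k\rho_\tau(dD)$, and the law of $\chi_k^2/(1+\tau^2)$.*

**Proof:** Let $\psi\ge0$ be smooth, with compact support in $(-\infty,0)$. Taking $G=\psi(t)\tanh D$ in (17) gives $\int|D|\psi\,dM_k^\tau=O(1)$. So no mass escapes in the variable $D$.

Pass to a subsequence along which, for every $k\ge k_0$, the image under $(t,D,\Phi,s)$ converges, say to $\pi_k$. Define $R$ from $\Phi$ as in Lemma 3.7. By (17), the $(t,D,R)$-marginal of $\pi_{k+1}$ is $D$ times that of $\pi_k$. Therefore
$$\int(D-R)^2\psi\,d\pi_k=\int\psi\,d\pi_{k+2}-2\int R\psi\,d\pi_{k+1}+\int R^2\psi\,d\pi_k .$$
By Lemma 3.8, each integral on the right equals $\int\psi\,dt\int R^{k+2}d\rho_\tau$. Hence $D=R$ almost everywhere, and Lemma 3.8 identifies $\pi_k$. $\square$

### 3.5 Essential examples

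We now show that, in the limit, the point $(t,D)$ moves along a circle as $\tau$ increases. If the circle crosses the line $t=0$, the example must be essential.

**Proposition 3.10** *Let $\tilde M_k^\tau$ be the restriction of $M_k^\tau$ to the pairs in which $x$ is not essential. Then the $\tilde M_k^0$-measure of any compact subset of $\{(t,D):D>0,\ t+D>0\}$ tends to $0$.*

**Proof:** No faces were deleted from these pairs. So (2) and (3) apply to $\tilde M_k^\tau$ for test functions which need not vanish near $t=0$. In particular, (17) holds for $\tilde M_k^\tau$ and all smooth compactly supported $G(t,D)$, uniformly for bounded $\tau$.

Pass to a subsequence along which, for all $k\ge k_0$, the measures $\tilde M_k^0$ in the variables $(t,D)$, and $d\tau\,\tilde M_k^\tau$ in the variables $(\tau,t,D,s)$, converge vaguely on $\{D>0\}$. By (14), $s$ is locally uniformly integrable. By (17), the first limit has the form $D^k\nu_0$, and the $(\tau,t,D)$-marginal of the second has the form $D^k\nu$, where $\nu_0$ and $\nu$ do not depend on $k$. Both are supported on $t\le0$.

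Let $s_k(\tau,t,D)$ be the conditional mean of $s/k$ under the second limit. That limit is dominated by $d\tau$ times the measure in Proposition 3.9. So, for any compact set $Q$, there is a constant $K_Q$ independent of $k$ such that
$$\int_Q\Big|s_k-\frac1{1+\tau^2}\Big|\,d\nu\le K_Q\,\mathbb E\Big|\frac{\chi_k^2}k-1\Big|\longrightarrow0\qquad(k\to\infty).\tag{18}$$

Let $\Psi$ be smooth, with compact support in $[0,\infty)\times\mathbf R\times(0,\infty)$. Apply (3) with $G=D^{-k}\Psi$, integrate over $\tau\ge0$, and let $n\to\infty$. The term containing $q$ vanishes, and we obtain
$$-\int\Psi(0,\cdot)\,d\nu_0=\int\big[\Psi_\tau+s_{k+1}D(\Psi_t-\tau\Psi_D)+\tau k(s_{k+1}-s_k)\Psi\big]d\nu .$$
Divide by $k$ and sum over $j\le k<2j$. The last term telescopes to $\tau(s_{2j}-s_j)\Psi$. Letting $j\to\infty$ and using (18),
$$-\int\Psi(0,\cdot)\,d\nu_0=\int\Big[\Psi_\tau+\frac{D(\Psi_t-\tau\Psi_D)}{1+\tau^2}\Big]d\nu .\tag{19}$$

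The differential operator in (19) annihilates $t-\tau D$ and $D\sqrt{1+\tau^2}$. Let $h\ge0$ be smooth, with compact support in $\{(b,y):y>0,\ b+y>0\}$, and take
$$\Psi=\psi(\tau)\,h\big(t-\tau D,\ D\sqrt{1+\tau^2}\big).$$
Where the second factor is non-zero, $t=b+y\tau/\sqrt{1+\tau^2}$ for some $(b,y)$ in the support of $h$. This is positive once $\tau$ exceeds some $\tau_1$. Choose $\psi$ of compact support and equal to $1$ on $[0,\tau_1]$. The right-hand side of (19) is then $\int\psi'h\,d\nu$, which is $0$ because $\nu$ is supported on $t\le0$. Thus $\int h\,d\nu_0=0$, as required. $\square$

### 3.6 The limiting distribution

For $f\in H_n$, let $\omega(f)$ be the width of its chamber if that chamber is round, and $0$ otherwise.

**Theorem 3.11** *For $f$ uniform in $H_n$,*
$$\frac{\sigma_n(f)}n-1-\omega(f)\to0$$
*in probability, and the variables $\sigma_n(f)/n$ are uniformly integrable.*

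**Proof:** Fix $\epsilon>0$, and consider the $k$-sample with $k=k_0$. By the results of Section 3.3, its chamber is round with probability $1-o(1)$, and its width has the limiting law $y^k\rho/m_k$. By Lemma 2.3, $D-\omega\to0$ in probability.

By (10), at least $(D-\epsilon-o(1))n$ examples have $0<|t|\le D-\epsilon$. By Proposition 3.10 and Markov's inequality, only $o(n)$ of them are inessential, in probability. The $n-k$ rows of $A$ supply further essential examples. Hence the function corresponding to the sampled chamber satisfies
$$\sigma_n(f)\ge(1+\omega(f)-2\epsilon)n\tag{20}$$
with probability $1-o(1)$.

By Lemma 3.4, the round chambers violating (20) have total $W_k$ equal to $o(T)$. For fixed $\eta>0$, round chambers with $\omega\ge\eta$ have $W_k\ge\eta^k/2$, so only $o(T)$ of them violate (20). Letting $\eta\to0$ and using Theorem 3.6, we see that (20) holds for all but $o(|H_n|)$ functions.

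Put $Y=\sigma_n(f)/n-1\ge0$ and $\omega_L=\min(\omega(f),L)$. The negative part of $Y-\omega_L$ is bounded, and by (20) it tends to $0$ in probability. By (8) and Theorem 3.6, $\mathbb EY\le1+o(1)$. Therefore
$$\limsup_{n\to\infty}\mathbb E|Y-\omega_L|\le1-\int\min(y,L)\,d\rho .$$
Since $\rho$ has mean $1$, the right-hand side tends to $0$ as $L\to\infty$. Both assertions follow. $\square$

Theorems 3.6 and 3.11 together prove Theorem 1.1.

## 4 Conclusions and Further Work

The number of examples needed to specify a random linearly separable Boolean function fluctuates on the same scale as its average. After division by $n$ it converges in law to $1$ plus a Rayleigh variable, and that variable is the width of the set of weight vectors representing the function.

Our proof gives no rate of convergence, and we have not shown that moments beyond the first converge. Theorem 1.1 implies that the variance of $\sigma_n$ is at least $(4/\pi-1-o(1))n^2$, and we expect this to be sharp. It would also be of interest to have a local limit theorem, and to know whether the same law governs polynomial threshold functions of fixed degree.
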